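\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exponential Consistency and Minimax Bias under Cellwise Contamination in Generalized Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction $\eps$ of the data are outliers, robust estimators are expected to have a bias of order $\eps$. We show that this bias can be almost entirely removed in mixed models. Consider $n$ clusters of size $m$ under the standard cellwise contamination model: each observation is replaced, with unknown probability $\eps<1/2$, by the corresponding entry of an independent vector with an arbitrary joint distribution. We construct an M-estimator whose error is at most $C\sqrt{t/n}+(C\eps/m)^m$ with probability $1-e^{-t}$, for all $n$ and all $m\ge2$, where $\eps$ now stands for an upper bound on the contamination rate. Adversarial replacement of $k$ whole clusters adds $Ck/n$. A lower bound of the same form holds for every estimator. Hence the true regression coefficients can be estimated consistently at any fixed contamination rate below $1/2$ as $m$ grows, and the root-$n$ rate becomes attainable at the sharp threshold $m\sim\log n/(2\log\log n)$. The results cover linear, logistic and Poisson mixed models with unknown variance components. For balanced linear mixed models with a fixed design, and more generally for $m$-variate normal laws with a connected correlation graph, the minimax rate is $n^{-1/2}+\eps^m$. The proof uses the complex zeros of a generating functional of the clean data, which the outliers cannot move.
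\end{abstract}

\textbf{Keywords:} Cellwise contamination, Generalized linear mixed models, Exponential consistency, Minimax bias, M-estimators.

\section{Introduction}

Likelihood inference in generalized linear mixed models (GLMMs) can be ruined by a few outliers, and many robust alternatives exist. Among them are the robustified likelihood equations of \citet{sinha}, the minimum density power divergence estimator of \citet{saraceno} and the hierarchical divergence of \citet{sugasawa}; see \citet{ghoshthoresen} for a recent account and an application to variable screening. \citet{bratsberg} gave conditions under which M-estimators in GLMMs satisfy an exponential tail bound, allowing the cluster size to vary. Their bound is centered at the minimizer of the expected loss. With contaminated data this is no longer the true coefficient, so a basic question remains: can an estimator be exponentially consistent for the \emph{true} coefficients when a fixed fraction of the data are outliers? If whole clusters are replaced with probability $\eps$, it cannot, since an error of order $\eps$ is unavoidable \citep{chen}.

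In clustered data, however, it is often single measurements that go wrong. The standard description is the cellwise, or fully independent, contamination model of \citet{alqallaf}. It is usually regarded as the harder case. A cluster of size $m$ is clean only with probability $(1-\eps)^m$, so methods that downweight whole clusters fail as $m$ grows. For linear mixed models under this contamination, \citet{agostinelli} constructed estimators with a guaranteed breakdown point close to $1/4$. For Gaussian covariance matrices, \citet{loh} obtained error bounds with a term linear in $\eps$. We know of no guarantee of smaller order than $\eps$ for unrestricted outliers in this model.

We prove that the minimax error in a GLMM, at confidence level $1-e^{-t}$, lies between two expressions of the form
\begin{equation}\label{eq:rate}
C\Big(\sqrt{\frac tn}+\frac kn\Big)+\Big(\frac{C\beps}{m}\Big)^m .
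\end{equation}
Here $\beps<1/2$ bounds the cellwise contamination rate, $k$ further clusters are replaced by an adversary, and the constants do not depend on $n$, $m$, $k$ or $t$. The outliers within a cluster may have any joint law. They may even come from another GLMM. Thus cellwise contamination becomes superexponentially \emph{easier} as clusters grow. The reason is that clean observations share a random effect and outliers do not share it with them. Without random effects the order $\eps$ returns, however large the clusters are.

Several earlier ideas are related. Dependence between coordinates identifies nonparametric mixtures \citep{hall}, and it permits deconvolution with unknown additive noise that has independent components \citep{gassiat}. These are the closest analogues of our result, but our outliers may be dependent, and this is what produces the last term of \eqref{eq:rate}. Consistency in the presence of outliers is also known when their form is restricted, for example to additive shifts independent of the covariates \citep{bhatia}. Separating the factors of a convolution by their complex zero sets is an idea from blind image deconvolution \citep{lane}. Our estimator is a kernel minimum distance estimator \citep{briol,cherief}, and its insensitivity to the $k$ replaced clusters follows the principle of \citet{donoho}. The main new ingredients are an inverse inequality that is uniform in the cluster size (Theorem~\ref{thm:inverse}) and a construction showing that it is sharp (Theorem~\ref{thm:equiv}).

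\section{M-estimators for contaminated generalized linear mixed models}

A clean cluster consists of $m$ records $o_j=(x_j,y_j)\in\R^{p+1}$. The covariate vectors $x_j$ are i.i.d.\ with law $\nu$, and $z_j\in\R^q$ is a fixed subvector of $x_j$. The random effect is $u=Lv$, where $v\sim\mathcal N(0,I_q)$ is independent of the covariates and $L$ is lower triangular. Given the covariates and $v$, the responses are independent with exponential family densities
\[
f(y_j\mid \xi_j,\phi),\qquad \xi_j=x_j^T\beta+z_j^Tu .
\]
The parameter $\theta$ collects $\beta$, $L$ and, when it is unknown, the dispersion $\phi$. It ranges over a compact convex set $\Theta$ with nonempty interior. We write $P_{\theta,v}$ for the law of one record given $v$, and $P_\theta=\E P_{\theta,v}^{\otimes m}$ for the law of a cluster. For now $\nu$ is known. Lemma~\ref{lem:nu} removes this requirement when the cellwise contamination affects only the responses.

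For each cluster $i=1,\dots,n$, let $w_i=(w_{i1},\dots,w_{im})$ have an arbitrary unknown law $Q_i$ on $(\R^{p+1})^m$, and let $B_{ij}$ be Bernoulli variables with unknown mean $\eps\le\beps$. The clean clusters, the vectors $w_i$ and the variables $B_{ij}$ are mutually independent. The contaminated records are
\begin{equation}\label{eq:model}
\tilde o_{ij}=(1-B_{ij})\,o_{ij}+B_{ij}\,w_{ij}.
\end{equation}
Since the $Q_i$ may be point masses, $(w_{ij})$ may be any fixed array. Finally, an adversary who sees everything may replace up to $k$ whole clusters. We put $\vt=(\theta,\eps)$ and denote by $P_{\vt,Q}$ the law of one cluster in \eqref{eq:model} when $w_i\sim Q$.

\subsubsection*{Example: Two records}

For bounded functions $g_1,g_2$, averaging over the indicators gives
\[
\Cov\{g_1(\tilde o_1),g_2(\tilde o_2)\}=(1-\eps)^2\,\Cov\{g_1(o_1),g_2(o_2)\}+\eps^2\,\Cov\{g_1(w_1),g_2(w_2)\}.
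\]
The outlier law enters only at order $\eps^2$. Because of the random effect, the first term is nonzero, and its dependence on $g_1,g_2$ can determine both $\theta$ and $\eps$. A cumulant of order $m$ would likewise reduce the role of the outliers to order $\eps^m$. The difficulty is to use such high orders without a variance that grows with $m$, and without requiring $\eps$ to be small.

\subsubsection*{The estimator}

Let $K_o=\exp(-\|\cdot-o\|^2/2)$, and let $\cK$ be the reproducing kernel Hilbert space of this Gaussian kernel, so that $\|K_o\|_\cK=1$. Let $\mathrm{av}$ denote the average over all $l$-tuples of distinct indices $j_1,\dots,j_l\le m$. We represent a cluster by
\[
\Psi(\tilde o)=\Big(\frac1{\sqrt{l!}}\,\mathrm{av}\;K_{\tilde o_{j_1}}\otimes\dots\otimes K_{\tilde o_{j_l}}\Big)_{l=1}^m\in\bigoplus_{l=1}^m\cK^{\otimes l}.
\]
Then $\|\Psi\|^2\le e-1<2$ for every $m$. Let $M_{\vt,Q}$ be the mean of $\Psi$ under $P_{\vt,Q}$, and define the bounded loss
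\begin{equation}\label{eq:loss}
\rho(\tilde o;\vt,Q)=\|\Psi(\tilde o)-M_{\vt,Q}\|^2 .
\end{equation}
The M-estimator $(\widehat\vt,\widehat Q)$ is any measurable choice that minimizes the empirical average $\mathbb P_n\rho$, to within $1/n$, over $\vt\in\Theta\times[0,\beps]$ and all laws $Q$.

\section{Main Results: Exponential Consistency under Contamination}

Let $\cG$ be the space of finite complex linear combinations of the functions $K_o$. It is uniformly dense in the continuous functions vanishing at infinity, and $\|g\|_\infty\le\|g\|_\cK$. For $g\in\cG$ define
\[
h_{\vt,g}(v)=(1-\eps)\int g\,dP_{\theta,v},\qquad G_\vt(g)=\E\exp\{h_{\vt,g}(v)\},
\]
and let $\kappa_{l,\vt}(g)$ be the $l$th cumulant of $h_{\vt,g}(v)$. Thus $\log G_\vt(\lambda g)=\sum_{l}\kappa_{l,\vt}(g)\lambda^l/l!$ for small $\lambda$. We write $\partial_e$ for the derivative in $\vt$ along a vector $e$, $\|\cdot\|_1$ for the total variation norm, and $[\lambda^l]$ for the $l$th Taylor coefficient at zero. Our assumptions concern the clean model only.

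\begin{itemize}
\item[\textit{A.1}] For each $g\in\cG$, the function $(\theta,v)\mapsto\int g\,dP_{\theta,v}$ and its gradient in $\theta$ are continuous, and the gradient has norm at most $C_g(1+\|v\|)$.
\item[\textit{A.2}] For each $\theta$, every continuous function on $\R^q$ with compact support is a uniform limit of functions $v\mapsto\int g\,dP_{\theta,v}$ with $g\in\cG$.
\item[\textit{A.3}] For each $\theta$, $\sup_{v,v'}\|P_{\theta,v}-P_{\theta,v'}\|_1=2$.
\item[\textit{A.4}] The map $\vt\mapsto\kappa_{2,\vt}$ is one-to-one on $\Theta\times[0,1)$. For every $\vt$ in this set, every $l\ge2$ and every $e\ne0$, the function $\partial_e\kappa_{l,\vt}$ is not identically zero on $\cG$.
\end{itemize}

Assumption A.1 is a smoothness condition, and A.2 is a form of completeness. Assumption A.3 says that extreme random effects produce nearly singular laws, as a Gaussian random intercept does. Assumption A.4 says that the dependence between records identifies the parameters. Since $\kappa_{l,\vt}$ is a polynomial in $g$, it is determined by its values at real $g$. Section~\ref{sec:ill} verifies all four assumptions for the usual models.

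\begin{theorem}[Inverse inequality]\label{thm:inverse}
Suppose that A.1--A.4 hold, and fix $\eps_*<1/2$. There is a constant $C$ such that, for all $m\ge2$, all $\beps\le\eps_*$, all $\vt,\vt'\in\Theta\times[0,\beps]$ and all $Q,Q'$,
\[
\|\vt-\vt'\|\le C\,\|M_{\vt,Q}-M_{\vt',Q'}\|+\Big(\frac{C\beps}{m}\Big)^m .
\]
If $Q$ and $Q'$ each have i.i.d.\ coordinates, the last term can be omitted and any $\eps_*<1$ is allowed.
\end{theorem}

\noindent\textit{Proof:} We use three classical facts \citep[Chapters I, III and V]{levin}.
\begin{itemize}
\item[(L1)] The Laplace transform of a probability measure whose support has convex hull $[a,b]$ has $(b-a)r/\pi+o(r)$ zeros in $|\lambda|\le r$, counted with multiplicity. It has completely regular growth, with indicator $\omega\mapsto\max(a\cos\omega,b\cos\omega)$.
\item[(L2)] An entire quotient of two entire functions of exponential type is of exponential type. The indicator of a product is the sum of the indicators if one factor has completely regular growth.
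\item[(L3)] An entire function of zero exponential type that is bounded on a line is constant.
\end{itemize}
We call a function on $\cG$ \emph{entire} if it is entire on each finite-dimensional subspace. Put $\Delta=\|M_{\vt,Q}-M_{\vt',Q'}\|$ and $\vt'=\vt+\delta e$, with $\delta\ge0$ and $\|e\|=1$.

\medskip\noindent\textit{Step 1: Factorization.}\\
Let $U_l(g;o)=\mathrm{av}\;g(o_{j_1})\cdots g(o_{j_l})$, with $U_0=1$, and set
\[
F(g)=\sum_{l=0}^m\frac{\E\,U_l(g;\tilde o)}{l!},\qquad H(g)=\sum_{l=0}^m\frac{\eps^l\,\E\,U_l(g;w)}{l!},
\]
where $\tilde o\sim P_{\vt,Q}$ and $w\sim Q$. Define $F'$ and $H'$ in the same way from $(\vt',Q')$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eval}
|F'(g)-F(g)|\le\Delta\exp(\|g\|_\cK^2/2).
\end{equation}
Among $l$ randomly chosen positions, the number $j$ of contaminated ones is binomial. Given $j$, they form a uniformly chosen $j$-subset, and the other records are exchangeable and independent of $w$. Therefore
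\[
\E\,U_l(g;\tilde o)=\sum_{j=0}^l\binom lj\,\E\{h_{\vt,g}(v)^{l-j}\}\;\eps^j\,\E\,U_j(g;w).
\]
This says that $F(\lambda g)$ and $G_\vt(\lambda g)H(\lambda g)$ have the same Taylor coefficients up to order $m$. Put
\[
\Phi=\Phi_{\vt,\delta,e}=\int_0^1\partial_eG_{\vt+s\delta e}\,ds,
\]
so that $G_{\vt'}-G_\vt=\delta\Phi$. Dividing by the power series $G_\vt(\lambda g)$ gives
\begin{equation}\label{eq:key}
[\lambda^m]\frac{(F'-F)(\lambda g)}{G_\vt(\lambda g)}=\delta\,[\lambda^m]\frac{\Phi(\lambda g)H'(\lambda g)}{G_\vt(\lambda g)}+[\lambda^m](H'-H)(\lambda g).
\end{equation}
The last term has modulus at most $2(\beps\|g\|_\infty)^m/m!$. We will choose $g$ so that the left side is $O(\Delta)$ and the coefficient of $\delta$ is bounded away from zero.

Let $\cH$ be the set of entire functions $H^\circ$ on $\cG$ with $H^\circ(0)=1$ and $|H^\circ(g)|\le\exp(\eps_*\|\mathrm{Re}\,g\|_\infty)$. By the theorems of Montel and Tychonoff, $\cH$ is compact for locally uniform convergence on finite-dimensional subspaces. It contains
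\[
H^\circ(g)=\E_{Q'}\exp\Big\{\frac{\eps'}m\sum_{j=1}^m g(w_j)\Big\}.
\]
When $l$ indices are drawn with replacement, a repetition has probability at most $l^2/(2m)$. For this $H^\circ$ it follows that
\begin{equation}\label{eq:Hcirc}
|H'(g)-H^\circ(g)|\le\frac1m\sum_{l\ge0}\frac{l^2\|g\|_\infty^l}{l!}.
\end{equation}

\medskip\noindent\textit{Step 2: The zero set of $G_\vt$ is smooth and connected.}\\
Fix $\vt$, drop it from the notation, and let $Z=\{g\in\cG:G(g)=0\}$. By A.2, every bounded measurable complex function of $v$ is the limit in probability of a uniformly bounded sequence of functions $h_g$. In this step, ``approximate'' refers to this mode of convergence.

The derivative of $G$ at $g$ in the direction $g'$ is $\E(e^{h_g}h_{g'})$. It is nonzero when $h_{g'}$ approximates $e^{-h_g}$ well enough. So $G$ can be used as a local coordinate near any of its zeros, after adding one direction to the subspace if necessary. Consequently,
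\begin{equation}\label{eq:divide}
\text{if an entire function $\Phi_1$ vanishes on $Z$, then $\Phi_1/G$ is entire.}
\end{equation}

We claim that any $g_0,g_1\in Z$ are joined by a path in $Z\cap E$, for some finite-dimensional subspace $E$, along which the derivative of $G|_E$ does not vanish. Let $g_s=(1-s)g_0+sg_1$. Choose a ball in $\R^q$ on which $\mathrm{Im}\,h_{g_s}$ oscillates by less than one for every $s\in[0,1]$, and split it into halves $A_1,A_2$. Then the functions $a_j(s)=\E(e^{h_{g_s}}1_{A_j})$, $j=1,2$, and their sum never vanish. Consider
\[
\Gamma(s,c_1,c_2)=\E\exp(h_{g_s}+c_11_{A_1}+c_21_{A_2})=G(g_s)+a_1(e^{c_1}-1)+a_2(e^{c_2}-1).
\]
The equation $\Gamma=0$ reads
\begin{equation}\label{eq:path}
e^{c_2}=\frac{a_1(s)}{a_2(s)}\{b(s)-e^{c_1}\},\qquad b(s)=\frac{a_1(s)+a_2(s)-G(g_s)}{a_1(s)},
\end{equation}
and $b(0),b(1)\notin\{0,1\}$. The numbers $c\in\mathbb C$ such that $e^{cs(1-s)}=b(s)$ for some $s\in(0,1)$ lie on countably many smooth curves. Choose $c$ off these curves and put $c_1=cs(1-s)$. The right side of \eqref{eq:path} is then never zero and equals one at both ends. So \eqref{eq:path} has a continuous solution $c_2$ that starts at $0$ and ends in $2\pi i\mathbb Z$.

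Next keep $s=1$. The function $c_1\mapsto b(1)-e^{c_1}$ has zeros, and they are simple. Move $c_1$ along a loop based at $0$ that avoids them and winds around one of them a suitable number of times. This returns $c_2$ to $0$. We have obtained a path in $\{\Gamma=0\}$ from $(0,0,0)$ to $(1,0,0)$.

Now choose $\tilde g_1,\tilde g_2\in\cG$ such that $h_{\tilde g_j}$ approximates $1_{A_j}$. Uniformly along the path and for $|\zeta|\le1$, the function
\[
\zeta\mapsto G\{g_s+(c_1+\zeta)\tilde g_1+c_2\tilde g_2\}
\]
is then as close as we wish to $\Gamma(s,c_1+\zeta,c_2)=a_1e^{c_1}(e^\zeta-1)$. By Rouch\'e's theorem it has exactly one zero in the unit disc. This zero is simple, varies continuously along the path, and equals $0$ at both ends. The claim follows.

We record the consequence that we need.
\begin{itemize}
\item[(D)] If $\Phi_1,\Phi_2$ are entire and neither vanishes identically on $Z$, then every $g_0\in Z$ is a limit, within a finite-dimensional subspace, of points of $Z$ at which $\Phi_1\Phi_2\ne0$.
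\end{itemize}
Indeed, join $g_0$ to a point of $Z$ where $\Phi_1\neq0$ and to one where $\Phi_2\ne0$. For a large enough $E$, both paths lie in one connected component of the regular part of $Z\cap E$. The identity theorem on this complex manifold gives (D).

Call $g\in Z$ a \emph{leading zero} if $\lambda=1$ is a simple zero of $\lambda\mapsto G(\lambda g)$ and is its only zero in $|\lambda|\le1$. By Rouch\'e's theorem, the leading zeros form an open subset of each $Z\cap E$. To see that they exist, let $\varphi(v)$ take the values $i,-i,1$ with probabilities $(1-\alpha)/2,(1-\alpha)/2,\alpha$. Then $\E e^{\lambda\varphi}=(1-\alpha)\cos\lambda+\alpha e^\lambda$. For small $\alpha>0$ this function has exactly two zeros in $|\lambda|\le\pi$. They are simple and have the distinct moduli $\pi/2+\alpha e^{\pm\pi/2}+O(\alpha^2)$. Approximate $\varphi$ by $h_g$ and multiply $g$ by the smaller of the two corresponding zeros. The result is a leading zero.

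\medskip\noindent\textit{Step 3: Three functions that do not vanish identically on $Z$.}\\
Let $\vt,\vt'\in\Theta\times[0,\eps_*]$, and keep the notation $G=G_\vt$.

(a) \emph{Any $H^\circ\in\cH$.} Since $1-\eps>\eps_*$, Assumption A.3 provides a real $g\in\cG$ with $\|g\|_\infty\le1$ for which the range of $h_g$ has length $d>2\eps_*$. Suppose that $H^\circ$ vanishes on $Z$. By \eqref{eq:divide} and (L1), the number $N(r)$ of zeros of $H^\circ(\lambda g)$ in $|\lambda|\le r$ is at least $dr/\pi+o(r)$. But Jensen's formula gives
\[
\int_0^r\frac{N(s)}s\,ds\le\frac1{2\pi}\int_0^{2\pi}\eps_*r|\cos\omega|\,d\omega=\frac{2\eps_*r}\pi ,
\]
a contradiction. This is the only place where $\eps_*<1/2$ is used.

(b) \emph{The function $G_{\vt'}$ for $\vt'\ne\vt$.} Suppose that it vanishes on $Z$, and write $G_{\vt'}=WG$ by \eqref{eq:divide}. At a point $g_0\in Z$ the derivative of $G_{\vt'}$ is nonzero, so $W(g_0)\ne0$. Thus $G$ and $G_{\vt'}$ have the same zeros near $g_0$ in each finite-dimensional subspace. By (D), applied to $\vt'$, the function $G$ vanishes on the whole zero set of $G_{\vt'}$. Hence $1/W$ is entire too. For each $g$, the function $W(\lambda g)$ is zero-free and of exponential type by (L2), so its logarithm is linear in $\lambda$. This gives $\kappa_{2,\vt'}=\kappa_{2,\vt}$, contrary to A.4.

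(c) \emph{The function $\partial_eG$ for $e\neq0$.} Suppose that it vanishes on $Z$. For real $g$, by \eqref{eq:divide},
\[
W(\lambda)=\frac{\partial_eG(\lambda g)}{\lambda G(\lambda g)}=\frac{\E(e^{\lambda h_g}\,\partial_eh_g)}{\E e^{\lambda h_g}}
\]
is entire. The numerator is the Laplace transform of a finite measure carried by the support of the law of $h_g$. By (L1) and (L2), $W$ has zero exponential type. For real $\lambda$, $W(\lambda)$ is the mean of $\partial_eh_g$ under a law whose density with respect to $\mathcal N(0,I_q)$ is at most $\exp(2|\lambda|\|g\|_\infty)$. Jensen's inequality, applied to $\exp(\|v\|^2/4)$, shows that the mean of $\|v\|^2$ under this law is $O(1+|\lambda|)$. By A.1, $W(\lambda)=O(1+|\lambda|^{1/2})$ on the real line. Applying (L3) to $\{W(\lambda)-W(0)\}/\lambda$ shows that $W$ is constant. So $\partial_e\log G(\lambda g)$ is linear in $\lambda$, and $\partial_e\kappa_{2,\vt}=0$, contrary to A.4.

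\medskip\noindent\textit{Step 4: A uniform choice of $g$.}\\
The quadruples $(\vt,\delta,e,H^\circ)$ with $\vt,\vt+\delta e\in\Theta\times[0,\eps_*]$, $\delta\ge0$, $\|e\|=1$ and $H^\circ\in\cH$ form a compact set. On the zero set of $G_\vt$, the function $\Phi_{\vt,\delta,e}$ equals $G_{\vt'}/\delta$ if $\delta>0$, and $\partial_eG_\vt$ if $\delta=0$. By Step 3 and (D), each quadruple admits a leading zero $g^\circ$ of $G_\vt$ with $\Phi(g^\circ)H^\circ(g^\circ)\ne0$. By Rouch\'e's theorem and continuity, every nearby quadruple admits a leading zero with the same property, of the form $\lambda g^\circ$ with $\lambda$ near one.

A finite subcover now yields constants $c>0$, $R<\infty$ and $r_0>1$, none depending on $m$, such that every quadruple admits $g\in\cG$ and $r\in[r_0,2]$ with the following properties. First,
\[
\|g\|_\cK\le R,\qquad \sup_{|\lambda|\le2}|\Phi(\lambda g)|\le R,\qquad |\Phi(g)H^\circ(g)|\ge c.
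\]
Second, $\gamma(\lambda)=G_\vt(\lambda g)$ vanishes in $|\lambda|\le r$ only at $\lambda=1$, with $c\le|\gamma'(1)|\le R$, and $|\gamma|\ge c$ on the circle $|\lambda|=r$.

\medskip\noindent\textit{Step 5: Large clusters.}\\
Use this $g$ in \eqref{eq:key}, with $H^\circ$ as in \eqref{eq:Hcirc}. For any entire function $J$ of one variable, the residue theorem gives
\[
[\lambda^m]\frac{J}{\gamma}=-\frac{J(1)}{\gamma'(1)}+\frac1{2\pi i}\oint_{|\lambda|=r}\frac{J(\lambda)}{\gamma(\lambda)\lambda^{m+1}}\,d\lambda .
\]
By \eqref{eq:eval}, the left side of \eqref{eq:key} therefore has modulus at most $C\Delta$. By \eqref{eq:Hcirc}, the coefficient of $\delta$ has modulus at least $c/R-C/m-Cr_0^{-m}$. This exceeds $c/(2R)$ once $m$ is at least some $m_0$. For such $m$,
\[
\delta\le C\Delta+C\,\frac{(R\beps)^m}{m!},
\]
and the inequality $m!\ge(m/3)^m$ gives the assertion.

\medskip\noindent\textit{Step 6: Small clusters, and i.i.d.\ outliers.}\\
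For each of the finitely many $m$ with $2\le m<m_0$, it suffices to prove $\delta\le C(\Delta+\beps^m)$. If this fails, there is a sequence along which $(\Delta+\beps^m)/\delta\to0$ and $(\vt,\delta,e)$ converges. Since $\delta$ is bounded, $\Delta\to0$ and $\beps\to0$, so $H$ and $H'$ tend to one. By Step 1, the limits of $G_\vt(\lambda g)$ and $G_{\vt'}(\lambda g)$ agree up to order two. By A.4, $\delta\to0$. Dividing \eqref{eq:key} by $\delta$ and passing to the limit gives, for every $g$,
\[
0=[\lambda^m]\frac{\partial_eG_\vt(\lambda g)}{G_\vt(\lambda g)}=\frac{\partial_e\kappa_{m,\vt}(g)}{m!},
\]
contrary to A.4.

Finally, if $Q$ has i.i.d.\ coordinates, $\log H(\lambda g)$ has no term of order two. Then $\kappa_{2,\vt}(g)=\E U_2(g;\tilde o)-\{\E U_1(g;\tilde o)\}^2$. If $Q'$ is also of this form, it follows that $|\kappa_{2,\vt'}(g)-\kappa_{2,\vt}(g)|\le C_g\Delta$ for all $m\ge2$. A sequence with $\Delta/\delta\to0$ would thus have a limit point at which $\int_0^1\partial_e\kappa_{2,\vt+s\delta e}\,ds=0$. This contradicts the first part of A.4 if the limiting $\delta$ is positive, and the second part if it is zero. \hfill$\square$

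\begin{theorem}[Exponential tail bound]\label{thm:tail}
Suppose that A.1--A.4 hold and that $\eps\le\beps\le\eps_*<1/2$. There is a constant $C$, depending only on the clean model and $\eps_*$, such that for all $n\ge1$, $m\ge2$, $k\ge0$ and $t\ge1$, all $Q_1,\dots,Q_n$ and every adversary,
\begin{equation}\label{eq:tail}
\Pr\bigg\{\|\widehat\vt-\vt\|>C\Big(\sqrt{\frac tn}+\frac kn\Big)+\Big(\frac{C\beps}m\Big)^m\bigg\}\le e^{-t}.
\end{equation}
If all the $w_{ij}$ are i.i.d.\ and the minimization is restricted to such laws $Q$, then \eqref{eq:tail} holds without the term $(C\beps/m)^m$, for any $\eps_*<1$.
\end{theorem}

\noindent\textit{Proof:} Since $M_{\vt,Q}$ is linear in $Q$, the mean of $\mathbb P_n\Psi$ before the adversary acts is $M_{\vt,\bar Q}$, where $\bar Q=n^{-1}\sum_iQ_i$. The expected distance to this mean is at most $\sqrt{2/n}$. Changing one cluster changes $\mathbb P_n\Psi$ by at most $2\sqrt2/n$. By the bounded differences inequality, with probability at least $1-e^{-t}$ the observed data therefore satisfy
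\[
D:=\|\mathbb P_n\Psi-M_{\vt,\bar Q}\|\le4\sqrt{t/n}+3k/n .
\]
Up to a term free of the parameters, $\mathbb P_n\rho$ is the squared distance from $\mathbb P_n\Psi$ to the fitted mean. Hence $\|M_{\widehat\vt,\widehat Q}-M_{\vt,\bar Q}\|\le2D+n^{-1/2}$, and Theorem~\ref{thm:inverse} applies. \hfill$\square$

\bigskip
In particular, let $k=0$ and $a>0$. As soon as $(C\beps/m)^m\le a/2$, we have
\[
\Pr(\|\widehat\beta-\beta\|>a)\le\exp\{1-na^2/(4C^2)\}.
\]
This is exponential consistency for the true coefficients, with an exponent that does not deteriorate with $m$. The next theorem shows that the bias term cannot be improved. It requires no assumption on the clean laws.

\begin{theorem}[Observational equivalence]\label{thm:equiv}
Let $0<\eps<1$, and let $P,P'$ be any two laws of $m$ records with
\[
\|P-P'\|_1<\Big(\frac\eps{2m}\Big)^m .
\]
Then there are laws $Q,Q'$ such that cellwise contamination at rate $\eps$ of $P$ by $Q$, and of $P'$ by $Q'$, produce the same law.
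\end{theorem}

\noindent\textit{Proof:} Write $[m]=\{1,\dots,m\}$. Consider families $A=(A_S)_{S\subseteq[m]}$, where $A_S$ is a finite signed measure in the coordinates $S$ and $A_\emptyset$ is a number. They form a commutative algebra under
\[
(A*B)_S=\sum_{T\subseteq S}A_T\otimes B_{S\setminus T}.
\]
For a measure $P$ with marginals $P_S$, let $[P]_a$ be the family $(a^{|S|}P_S)_S$. The contaminated law $\tilde P$ satisfies
\begin{equation}\label{eq:subset}
[\tilde P]_1=[P]_{1-\eps}*[Q]_\eps .
\end{equation}
If $A_\emptyset=1$, then $A$ is invertible. For $S\ne\emptyset$, $(A^{-1})_S$ is the sum of $(-1)^jA_{T_1}\otimes\dots\otimes A_{T_j}$ over all ordered partitions $(T_1,\dots,T_j)$ of $S$.

Say that $A$ has \emph{type} $a$ if integrating any coordinate $j\in S$ out of $A_S$ gives $aA_{S\setminus\{j\}}$. Integrating out a coordinate obeys the product rule for $*$. So types add under multiplication and change sign under inversion. A family of type $\eps$ with $A_\emptyset=1$ equals $[Q']_\eps$, where $Q'=\eps^{-m}A_{[m]}$ is a signed measure of total mass one.

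It follows that, for any law $Q$, the equation
\[
[Q']_\eps=[P]_{1-\eps}*[P']_{1-\eps}^{-1}*[Q]_\eps
\]
defines a signed measure $Q'$ of mass one. By \eqref{eq:subset}, it remains only to choose $Q$ so that $Q'\ge0$. With $J=([P]_{1-\eps}-[P']_{1-\eps})*[P']_{1-\eps}^{-1}$, we have
\[
Q'=Q+\sum_{S\ne\emptyset}\eps^{-|S|}J_S\otimes Q_{[m]\setminus S}\ \ge\ Q-\mathcal TQ,\qquad
\mathcal TQ:=\sum_{S\ne\emptyset}\eps^{-|S|}|J_S|\otimes Q_{[m]\setminus S}.
\]
Each $J_S$ is a sum over the at most $m^m$ ordered partitions of $S$, and each term has norm at most $\|P-P'\|_1$. Thus the positive linear operator $\mathcal T$ multiplies total mass by a number $\tau\le(2m/\eps)^m\|P-P'\|_1<1$. Take $Q=(1-\tau)\sum_{j\ge0}\mathcal T^jP$. This is a probability measure, and $Q-\mathcal TQ=(1-\tau)P\ge0$. \hfill$\square$

\section{Illustrations}\label{sec:ill}

We first determine the minimax error in the three standard GLMMs. We then treat Gaussian clusters with a fixed design, where the records are not exchangeable.

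\subsection{Linear, logistic and Poisson mixed effects regression}

Given the linear predictor $\xi$, let the response be $\mathcal N(\xi,\phi)$, Bernoulli with mean $\sigma(\xi)=1/(1+e^{-\xi})$, or Poisson with mean $e^\xi$. Write $x=(1,\tilde z,\tilde x)$ and $z=(1,\tilde z)$, so that the model has a random intercept and $q-1\ge0$ random slopes. We assume the following.

\begin{itemize}
\item[\textit{B.1}] The diagonal of $L$, and $\phi$ in the linear model, are positive on $\Theta$. The support of $\tilde x$ lies in no affine hyperplane. If $q>1$, then $\tilde z$ has a conditional density $\nu(\tilde z\mid\tilde x)$ that is positive on $\R^{q-1}$ and jointly continuous.
\item[\textit{B.2}] In the logistic model, the last coordinate of $\tilde x$ has coefficient $\beta_p>0$ on $\Theta$. Every point of the support of $\tilde x$ lies on a nondegenerate segment that is contained in the support and parallel to the last axis.
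\end{itemize}

Assumption B.2 asks for one continuous covariate whose effect has a known sign. Both assumptions hold near the true parameters in the simulation designs of \citet{bratsberg}. No moments of the covariates are needed.

\begin{lemma}\label{lem:verify}
Under B.1 and B.2, the linear, logistic and Poisson mixed models satisfy A.1--A.4.
\end{lemma}

The proof is in Appendix A. It leads to the minimax result announced in \eqref{eq:rate}.

\begin{theorem}[Minimax error]\label{thm:minimax}
Consider any of the three models under B.1 and B.2, with $\beps\le\eps_*<1/2$. The M-estimator satisfies \eqref{eq:tail}. Conversely, there is $c>0$ such that, for all $m\ge2$, $0\le k\le n$ and $2\le t\le n$, every estimator $\tilde\beta$ satisfies
\[
\sup\ \Pr\bigg\{\|\tilde\beta-\beta\|\ge c\Big(\sqrt{\frac tn}+\frac kn\Big)+\Big(\frac{c\beps}m\Big)^m\bigg\}\ge e^{-t}.
\]
The supremum is over $\vt\in\Theta\times[0,\beps]$, the outlier laws and the adversary.
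\end{theorem}

\noindent\textit{Proof:} The upper bound follows from Theorem~\ref{thm:tail} and Lemma~\ref{lem:verify}. For the lower bound, take $\theta$ in the interior of $\Theta$, and obtain $\theta'$ by increasing the intercept by a small $\delta$. This is equivalent to shifting the Gaussian vector $u$. Hence, for every $m$, the Kullback--Leibler divergence between $P_\theta$ and $P_{\theta'}$ is at most $C\delta^2$, and $\|P_\theta-P_{\theta'}\|_1\le C\delta$. For three choices of $\delta$, with $c_1$ small, we bound from below the larger of the two probabilities of an error of at least $\delta/2$.

For $\delta=c_1\sqrt{t/n}$ and no contamination, the Bretagnolle--Huber inequality gives $e^{-t/4}/4\ge e^{-t}$. For $\delta=c_1k/n$, the two clean samples can be coupled to differ in at most $k$ clusters with probability at least $1/2$. The adversary can then turn one into the other, which gives $1/4$. For $\delta=(c_1\beps/m)^m$, Theorem~\ref{thm:equiv} makes the two laws of the data equal, which gives $1/2$. Use the largest of the three values of $\delta$ and decrease the constant. \hfill$\square$

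\bigskip
Fix $\beps\in(0,1/2)$, $k=0$ and $a>0$. Theorem~\ref{thm:minimax} shows that uniformly root-$n$ consistent estimation is
\[
\text{possible if }\ m\ge\Big(\frac12+a\Big)\frac{\log n}{\log\log n},\qquad
\text{impossible if }\ m\le\Big(\frac12-a\Big)\frac{\log n}{\log\log n}.
\]

The bound $1/2$ on the contamination rate is necessary. At $\eps=1/2$, contaminating $P_\theta$ by $P_{\theta'}$ gives the same law as contaminating $P_{\theta'}$ by $P_\theta$.

The random effect, and its independence from the outliers, are necessary too. In the linear and logistic models, shifting the intercept by a small multiple of $\eps$ moves each $P_{\theta,v}$ by at most $\eps$ in total variation norm. There are then laws $R_v,R_v'$ with
\[
(1-\eps)P_{\theta,v}+\eps R_v=(1-\eps)P_{\theta',v}+\eps R'_v .
\]
So a bias of order $\eps$ is unavoidable for every $m$ if the outliers may depend on $v$, or if $L=0$.

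We now drop the requirement that $\nu$ be known. Suppose that a contaminated record keeps its covariates and receives the response $W_{ij}(x_{ij})$. Here $(W_{ij})$ is an arbitrary array of functions, independent of the clean data and of the indicators $B_{ij}$.

\begin{lemma}\label{lem:nu}
In this setting assume B.1, B.2 and $\beps\le\eps_*<1/2$. Assume also that $x$ has all moments and, in the Poisson model, that $\E\exp(a\|x\|+a\|z\|^2)<\infty$ for all $a$. In \eqref{eq:loss}, replace $\nu$ by the empirical law $\widehat\nu$ of the observed $x_{11},\dots,x_{n1}$. Then \eqref{eq:tail} still holds.
\end{lemma}

The proof is in Appendix B.

\subsection{Linear mixed effects regression with a fixed design}

Let the records now be scalar responses, and let a clean cluster have law $\mathcal N_m(\mu,V)$. This includes the balanced linear mixed model, in which $\mu=X\beta$ and $V=\phi I_m+ZLL^TZ^T$ for fixed matrices $X$ and $Z$. It is also the Gaussian location and scatter problem under the contamination of \citet{alqallaf}. The \emph{correlation graph} joins $j$ and $l$ when $V_{jl}\ne0$. We use the loss \eqref{eq:loss} with $\theta=(\mu,V)$ and $\Psi(\tilde o)=\bigotimes_{j=1}^m(1,K_{\tilde o_j})$.

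\begin{theorem}\label{thm:gauss}
Fix $m\ge2$. Let $\Theta$ be a compact set of pairs $(\mu,V)$ in which every $V$ is positive definite and has a connected correlation graph. There is $C=C(m,\Theta)$ such that, for all $n$, $k$, $\beps$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat\mu-\mu\|+\|\widehat V-V\|\le C\Big(\sqrt{\frac tn}+\frac kn+\beps^{\,m}\Big).
\]
If $\Theta$ contains a nondegenerate segment along which only $\mu$ varies, this order is optimal in the sense of Theorem~\ref{thm:minimax}.
\end{theorem}

\noindent\textit{Proof:} The lower bound is proved as in Theorem~\ref{thm:minimax}, by moving along the segment. For the upper bound, the proof of Theorem~\ref{thm:tail} reduces the claim to $\delta\le C(\Delta+\beps^m)$, with $\delta$, $e$ and $\Delta$ as in Theorem~\ref{thm:inverse}.

Suppose instead that $(\Delta+\beps^m)/\delta\to0$ along a sequence on which $(\vt,\delta,e)$ converges. Then $\Delta\to0$ and $\beps\to0$. The two limiting normal laws coincide, so $\delta\to0$. Put $A=[P_\theta]_{1-\eps}$ and $A'=[P_{\theta'}]_{1-\eps'}$. By \eqref{eq:subset},
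\[
([P_{\vt',Q'}]_1-[P_{\vt,Q}]_1)*A^{-1}=(A'-A)*A^{-1}*[Q']_{\eps'}+[Q']_{\eps'}-[Q]_\eps .
\]
Integrate a fixed product $K_{o_1}\otimes\dots\otimes K_{o_m}$ against the component indexed by $[m]$. The left side is $O(\Delta)$, and the last two terms are $O(\beps^m)$. Dividing by $\delta$ and passing to the limit shows that $(\partial_eA*A^{-1})_{[m]}$ annihilates all such products. It is therefore the zero measure.

Write $e=(\dot\mu,\dot V,\dot\eps)$ and take the Laplace transform of this measure, recalling that $\eps=0$ in the limit. The term $\partial_eA_{[m]}$ contributes
\[
\big(-m\dot\eps+s^T\dot\mu+\tfrac12s^T\dot Vs\big)\exp\big(s^T\mu+\tfrac12s^TVs\big).
\]
Every other term is a product over a partition of $[m]$ into at least two blocks. It contributes a polynomial times $\exp(s^T\mu+s^TV_0s/2)$, where $V_0$ is obtained from $V$ by setting the entries between different blocks to zero. Connectedness gives $V_0\ne V$. Exponentials of distinct quadratic forms are linearly independent over the polynomials, as their growth along generic lines shows. Hence the displayed polynomial vanishes and $e=0$, a contradiction. \hfill$\square$

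\section{Conclusions}

Under cellwise contamination, the minimax bias in a mixed model lies between $(c\beps/m)^m$ and $(C\beps/m)^m$. One M-estimator attains this bias together with a sub-Gaussian tail bound and the optimal order of resistance to outlying clusters. The variance components, the contamination rate and the outlier law are all unknown. By Theorem~\ref{thm:equiv}, no model for $m$ records can be identified beyond this scale in total variation, so mixed models are as favorable in this respect as any model can be.

The results have limitations. The constants in the upper bounds come from compactness arguments and are not explicit. The loss is convex in $Q$ for fixed $\vt$, but we have neither given an efficient algorithm nor studied finite samples numerically. When covariates are contaminated cellwise, we need their clean law. Finally, the first two terms of the lower bound are attained by the intercept, and they may be smaller for within-cluster slopes when $\beps$ is small.

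\appendix

\section{Proof of Lemma \ref{lem:verify}}

We suppress $\phi$ in $f$, and $dy$ denotes Lebesgue or counting measure as appropriate. We write $C_c$ for the continuous functions with compact support and $C_0$ for those vanishing at infinity.

\medskip\noindent\textit{Assumption A.1.}
Each $K_o$ is a Gaussian function of $x$ times a Gaussian function of $y$. The integral of the second factor against $f(y\mid\xi)$ has bounded continuous derivatives in $\xi$ and $\phi$. In the Poisson case this follows from
\[
\partial_\xi f(y\mid\xi)=yf(y\mid\xi)-(y+1)f(y+1\mid\xi).
\]
Also $\|\nabla_\theta\xi\|\le C\|x\|(1+\|v\|)$, and the first factor absorbs $\|x\|$. Dominated convergence gives A.1.

\medskip\noindent\textit{Assumption A.2.}
Split $\beta=(\beta_z,\beta_x)$ and put $u'=\beta_z+Lv$, so that $\xi=\tilde x^T\beta_x+z^Tu'$. As $L$ is invertible, it suffices to approximate a smooth function $\varphi(u')$ with compact support. In the Fourier inversion formula, write the frequency as $sz$ with $s\in\R$ and $z=(1,\tilde z)$. This gives
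\[
\varphi(u')=(2\pi)^{-q}\iint\widehat\varphi(sz)\,|s|^{q-1}e^{isz^Tu'}\,ds\,d\tilde z .
\]
The integrable function $\widehat\varphi(sz)|s|^{q-1}$ is an $L^1$ limit of finite sums of products of a $C_c$ function of $s$ and a $C_c$ function of $\tilde z$. Hence $\varphi$ is a uniform limit of finite sums of functions
\begin{equation}\label{eq:ridge}
u'\mapsto\int\chi(\tilde z)\,\Lambda(z^Tu')\,d\tilde z,\qquad\chi\in C_c(\R^{q-1}),\quad\Lambda\in C_0(\R).
\end{equation}
For $q=1$, the integral and all factors involving $\tilde z$ are absent.

Next, $C_0(\R)$ is contained in the closed span of the functions
\begin{equation}\label{eq:gen}
\Lambda(s)=\int\psi(y)f(y\mid\tilde x_0^T\beta_x+s)\,dy,
\end{equation}
where $\psi\in C_c(\R)$ and $\tilde x_0$ is in the support of $\tilde x$. By the Hahn--Banach theorem, it is enough to show that a finite signed measure $\varpi$ on $\R$ is zero if it annihilates the members of this span that lie in $C_0(\R)$.
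\begin{itemize}
\item In the linear model, the convolution of $\varpi$ with a Gaussian density vanishes, so $\varpi=0$.
\item In the Poisson model, all derivatives of positive order of $a\mapsto\int\exp(-ae^s)\,d\varpi(s)$ vanish at some $a>0$. This analytic function is then constant, and it tends to zero at infinity. Uniqueness of Laplace transforms gives $\varpi=0$.
\item In the logistic model, B.2 shows that $\int\sigma(a+s)\,d\varpi(s)$ is constant for $a$ in an interval, and hence on $\R$ by analyticity. The Fourier transform of $\sigma'$ has no zeros, so $\varpi=0$.
\end{itemize}

It remains to approximate \eqref{eq:ridge} when $\Lambda$ has the form \eqref{eq:gen}. Take
\[
g(x,y)=\chi(\tilde z)\,\omega(\tilde x)\,\psi(y)/\nu(\tilde z\mid\tilde x),
\]
where $\omega\ge0$ is continuous, is supported near $\tilde x_0$ and has $\E\omega(\tilde x)=1$. This function extends from the support of the records to an element of $C_c(\R^{p+1})$, so it is a uniform limit of elements of $\cG$. Since $\Lambda$ is uniformly continuous, $\int g\,dP_{\theta,v}$ converges uniformly to \eqref{eq:ridge} as the support of $\omega$ shrinks.

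\medskip\noindent\textit{Assumption A.3.}
Take $Lv=(\pm N,0,\dots,0)^T$ and let $N\to\infty$. The probability of $\{y>1/2\}$ tends to one and to zero, respectively.

\medskip\noindent\textit{Assumption A.4.}
By polarization, $\kappa_{l,\vt}$ determines the integrals of all products $K_{o_1}\otimes\dots\otimes K_{o_l}$ against the measure with density
\[
D_l=(1-\eps)^l\,\mathrm{cum}\{f(y_1\mid\xi_1),\dots,f(y_l\mid\xi_l)\}
\]
with respect to $(\nu\otimes dy)^{\otimes l}$. The joint cumulant is taken over $v$. Both $D_l$ and $\partial_eD_l$ are continuous and grow at most polynomially. A tempered measure whose convolution with a Gaussian vanishes is zero. So $\kappa_{2,\vt}$ determines $D_2$ on the support, and $\partial_e\kappa_{l,\vt}=0$ implies $\partial_eD_l=0$ there.

Fix $x$ in the support of $\nu$. Its linear predictor $\xi$ is $\mathcal N(a,\tau)$, with $a=x^T\beta$ and $\tau=z^TLL^Tz>0$. In each argument of $D_l$, apply the following transform, for the linear, Poisson and logistic model respectively:
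\begin{align*}
\int e^{sy}f(y\mid\xi)\,dy&=e^{s\xi}e^{\phi s^2/2},\\
\sum_y y(y-1)\cdots(y-s+1)f(y\mid\xi)&=e^{s\xi},\qquad s=1,2,\dots,\\
\int e^{-\zeta r}\sigma(\xi+\beta_pr)\,dr&=e^{s\xi}\,\frac{\pi}{\beta_p\sin\pi s},\qquad s=\zeta/\beta_p\in(0,1).
\end{align*}
In the first two cases all $l$ covariate vectors equal $x$. In the third, $y_j=1$ and the last coordinate of $x$ is shifted by $r_j$. This is legitimate because $D_l$ and $\partial_eD_l$ are real analytic in $(r_1,\dots,r_l)$, so identities on the segments of B.2 extend to $\R^l$. By dominated convergence, the transforms commute with $\partial_e$, where $\zeta$ is held fixed in the third case.

Write the right sides as $e^{s\xi}c(s)$. By the formula for cumulants in terms of moments, the transform of $D_l$ is
\begin{equation}\label{eq:transform}
(1-\eps)^l\prod_{j=1}^lc(s_j)e^{as_j}\ \sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\,
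\exp\Big\{\frac\tau2\sum_{T\in\mathcal P}\Big(\sum_{j\in T}s_j\Big)^2\Big\},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,l\}$. For positive $s_j$, the partition with one block has the strictly largest exponent.

In the logistic case, \eqref{eq:transform} continues meromorphically in the $\zeta_j$. For $l=2$ and positive $s_j$ the sum is positive, so the first positive pole in $\zeta_1$ determines $\beta_p$. For general $l$, set all $\zeta_j$ equal to $\zeta$. For large integers $N$, \eqref{eq:transform} has a pole of order $l$ at $\zeta=N\beta_p$. Its derivative $\partial_e$ has a pole of order $l+1$ there unless $\partial_e\beta_p=0$. In both parts of A.4 we can therefore cancel the factors $c(s_j)$ and continue the remaining identity to all $s$. This reduces the logistic case to the case $c=1$.

Finally, multiply a vector $(s_1,\dots,s_l)$ of positive integers by $N\to\infty$. The logarithm of \eqref{eq:transform} equals
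\[
l\log(1-\eps)+a\sum_js_j+\frac\phi2\sum_js_j^2+\frac\tau2\Big(\sum_js_j\Big)^2
\]
plus a remainder that tends to zero together with its derivative in $\vt$. The term in $\phi$ appears only in the linear model. For $l\ge2$, the four functions of $s$ in this expression are linearly independent. Hence $D_2$ determines $(\eps,a,\phi,\tau)$, and $\partial_eD_l=0$ forces the derivatives of these quantities to vanish.

This holds for every $x$ in the support. By B.1, the values $x^T\beta$ determine $\beta$ linearly, and the values $z^TLL^Tz$ determine $LL^T$ linearly. The map $L\mapsto LL^T$ is a diffeomorphism on lower triangular matrices with positive diagonal. Both parts of A.4 follow. \hfill$\square$

\section{Proof of Lemma \ref{lem:nu}}

Condition on $(W_{ij})$. A replaced response is never observed, so the data have the law \eqref{eq:model} with $w_{ij}=(x'_{ij},W_{ij}(x'_{ij}))$, where the $x'_{ij}$ are independent copies of the covariates. Define
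\[
Y_{\theta,v}(x)=\int K_{(x,y)}\,f(y\mid x^T\beta+z^TLv)\,dy\in\cK,\qquad
T=\sup_{\theta\in\Theta}\E_v\Big\|\int Y_{\theta,v}\,d(\widehat\nu-\nu)\Big\|_\cK .
\]
Up to the factor $1/\sqrt{l!}$, the $l$th component of $M_{\vt,Q}$ is an average of tensor products of $l$ vectors of norm at most one. The clean positions carry the vector $\int Y_{\theta,v}\,d\nu$. By telescoping, replacing $\nu$ with $\widehat\nu$ changes $M_{\vt,Q}$ by at most $(\sum_ll^2/l!)^{1/2}T\le3T$, uniformly in $\vt$ and $Q$. The proof of Theorem~\ref{thm:tail} then gives
\[
\|M_{\widehat\vt,\widehat Q}-M_{\vt,\bar Q}\|\le2D+6T+n^{-1/2},
\]
where both means are computed under the true $\nu$.

It remains to bound $T$. We have $\|\nabla_\theta Y_{\theta,v}(x)\|\le\int\|\nabla_\theta f\|\,dy$. This is at most $C\|x\|(1+\|v\|)$, multiplied by $e^{\xi/2}$ in the Poisson model. Under the stated conditions, its moments of every order in $(x,v)$ are bounded uniformly in $\theta$. Fix $b>\max(2,\dim\Theta)$, and let $S_v(\theta)=\int Y_{\theta,v}\,d(\widehat\nu-\nu)$ be computed before the adversary acts. Morrey's inequality on $\Theta$ and the Marcinkiewicz--Zygmund inequality in Hilbert space give
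\[
\E\sup_{\theta}\|S_v(\theta)\|^b\le C\int_\Theta\E\big(\|S_v(\theta)\|^b+\|\nabla_\theta S_v(\theta)\|^b\big)\,d\theta\le Cn^{-b/2}.
\]
Thus $\E T\le Cn^{-1/2}$ before the adversary acts. Changing one cluster changes $T$ by at most $2/n$. By the bounded differences inequality, the observed data satisfy $T\le C\sqrt{t/n}+2k/n$ with probability at least $1-e^{-t}$. Apply this bound and the bound for $D$ with $t+\log2$ in place of $t$, and then use Theorem~\ref{thm:inverse}. \hfill$\square$

\end{document}
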